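# Optimal weakly monotone multiple testing for any number of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the most powerful procedure that strongly controls the family-wise error rate and never loses a rejection when the $p$-values decrease. Heller, Krieger and Rosset found this procedure for two hypotheses. For $K\ge3$, existing constructions optimize one intersection test at a time and have no guarantee of global optimality. We optimize all intersection tests jointly, by convex programs that yield a score and a threshold for each of them. For independent $p$-values and every $K$, we prove that the resulting non-randomized closed test exactly maximizes the expected number of true discoveries, under an explicit condition on signal strength. Exchangeability is not needed. For average power with normal means at level $0.025$, the condition holds for $K\le7$ if each test has power at least 80% on its own, for $K\le13$ at 90%, and for every $K$ with effects of order $\sqrt{\log K}$. We also find, for every $K$ and every signal strength, the symmetric procedure most likely to make a discovery. For $K=3$ we give explicit formulas and show that building on the optimal pairwise tests is strictly suboptimal.

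## 1 Introduction

The analysis of a confirmatory trial is fixed in advance, along with the effects at which it should have high power. With one hypothesis, the Neyman–Pearson lemma turns this information into the best test. With $K$ hypotheses one must choose a measure of power, an error constraint and a class of acceptable rules. Here the constraint is strong control of the family-wise error rate (FWER). The rules are *weakly monotone*: decreasing the $p$-values never removes a rejection. The most powerful such rule is the optimal multiple testing (OMT) procedure.

One line of work optimizes within a narrower class. Examples are weighted Bonferroni procedures (Spjøtvoll, 1972) and procedures satisfying a much stronger form of monotonicity (Lehmann et al., 2005).

A second line drops monotonicity and uses linear programming duality (Rosenblum et al., 2014; Rosset et al., 2022). Dubey and Huo (2026) compute such solutions for general $K$. Their hypotheses are exchangeable, and their error constraints are imposed at one specified alternative density.

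A third line designs the local tests of a closed testing procedure (Marcus et al., 1976) with individual rejections in mind (Bittman et al., 2009; Romano et al., 2011). Heller et al. (2023, Theorems 3.1 and 3.2) proved that for $K=2$ the weakly monotone OMT procedure rejects $H_i$ when $p_i\le\alpha$ and a single score exceeds a threshold. Li and Dong (2026) treat minimax regret for two correlated normal statistics, and give a condition under which randomization is unnecessary.

The closest work for general $K$ is Karmakar et al. (2025). They show that the weakly monotone optimum is a closed test, and they find the best test of the complete null when all other local tests are given. They choose those other tests by a bottom-up heuristic and leave the joint optimum undetermined.

The difficulty is that power depends on products of local tests. Allowing randomization gives a convex problem, but its value can exceed the power of every non-randomized procedure. Our main contribution is to prove that in two broad settings its solution is not randomized.

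In §2 we formulate the problem. In §3 we construct the procedure and prove its optimality, with Theorems 3.2 and 3.3 as the main results. In §4 we treat normal means, and §5 discusses what remains open.

### 1.1 Motivating example: a trial with three populations

Suppose a treatment is tested in three disjoint populations at one-sided FWER level $0.025$. The three normal tests have a common planned effect of at least $1.96$ standard errors, and the aim is to maximize the expected number of discoveries.

It is natural to test each pair of hypotheses with the optimal two-hypothesis test, and then to optimize the test of the complete null. This is the bottom-up construction, and §4.2 shows that it is not optimal. The optimal pairwise test must take into account whether its rejections will survive the tests involving the third population.

## 2 The elements of the problem

Write $[K]=\{1,\dots,K\}$ and $\Omega_I=(0,1)^I$, and fix $0<\alpha\le1/2$. A procedure is a Borel map $D:\Omega_{[K]}\to\{0,1\}^K$, where $D_i(p)=1$ means that $H_i$ is rejected. "Non-increasing" refers to every coordinate, and a *lower set* is a set with a non-increasing indicator. Lebesgue measure is denoted by $|\cdot|$.

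We use two standard facts. A bounded non-increasing function has a non-increasing Borel version. A uniformly bounded sequence of such functions has an almost everywhere (a.e.) convergent subsequence, by Helly's selection theorem.

### 2.1 The power objective

We consider objectives
$$
\Pi(D)=\sum_{i=1}^K\int a_i(p)D_i(p)\,dp, \tag{2.1}
$$
with integrable $a_i\ge0$.

Suppose, for example, that the $p$-values are independent with alternative densities $g_j$, and that the set of false nulls equals $S$ with prior probability $\pi_S$. The expected number of true discoveries is then (2.1) with
$$
a_i(p)=\sum_{S\ni i}\pi_S\prod_{j\in S}g_j(p_j). \tag{2.2}
$$
This includes the two group model. Up to constant factors it also includes the average power $\Pi_{avg}$, where $a_i=\prod_jg_j$, and the power $\Pi_1$ against a single false null, where $a_i=g_i$.

The probability of at least one discovery under an alternative density $\ell$ is $\Pi_{any}(D)=\int\ell\max_iD_i$. It is treated in §3.3.

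### 2.2 The constraints

Call $D$ *feasible* if each $D_i$ is non-increasing and the FWER is at most $\alpha$ under every distribution in the model. We assume that for every non-empty $I$ there is a law $\mu_I$ on $\Omega_I$ with a positive density, uniform when $I$ is a singleton, such that:

- **(M1)** If the hypotheses in $I$ are true, then $\mathbb P(p_I\in R)\le\mu_I(R)$ for every lower set $R$.
- **(M2)** For each $\epsilon>0$, the model contains a distribution under which the hypotheses in $I$ are true, $p_I\sim\mu_I$, and $\mathbb P(p_j\le\epsilon\text{ for all }j\notin I)\ge1-\epsilon$.

One-sided tests of normal means with any known non-singular covariance satisfy these assumptions. In the *independent case*, every $\mu_I$ is Lebesgue measure.

### 2.3 The optimization problem and its relaxation

The problem is to maximize $\Pi$ over feasible procedures. From now on, families are indexed by the subsets $I\subseteq[K]$ with at least two elements. A family $R=(R_I)$ of sets $R_I\subseteq\Omega_I$ defines the closed test
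$$
D^R_i(p)=\mathbb I(p_i\le\alpha)\prod_{I\ni i}\mathbb I(p_I\in R_I).
$$
Conversely, let $R_I(D)$ be the projection of $\{p:\max_{i\in I}D_i(p)=1\}$ on $\Omega_I$.

The next lemma is essentially Lemma 3.1 of Heller et al. (2023) together with Propositions 2.1 and 2.2 of Karmakar et al. (2025). Appendix A gives a proof.

**Lemma 2.1.** *If the $R_I$ are lower sets with $\mu_I(R_I)\le\alpha$, then $D^R$ is feasible. If $D$ is feasible, then the $R_I(D)$ are lower sets with $\mu_I(R_I(D))\le\alpha$, and $D\le D^{R(D)}$.*

Put $b_i=a_i\mathbb I(p_i\le\alpha)$. For a family $\psi=(\psi_I)$ of bounded non-negative functions, define
$$
B(\psi)=\sum_i\int b_i(p)\min_{I\ni i}\psi_I(p_I)\,dp .
$$
We identify sets with their indicators, so that $B(R)=\Pi(D^R)$. The functional $B$ is increasing, concave and positively homogeneous, and
$$
B(\psi)=\int_0^\infty B(\{\psi>r\})\,dr. \tag{2.3}
$$
Let $\mathcal M_c$ be the set of families of non-increasing functions with values in $[0,c]$. By Lemma 2.1, no feasible procedure has power above
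$$
V=\max\Big\{B(\psi):\ \psi\in\mathcal M_1,\ \int\psi_I\,d\mu_I\le\alpha\text{ for all }I\Big\}. \tag{2.4}
$$
The maximum exists by Helly's theorem. By (2.3), a family $\psi$ represents the randomized closed test that draws one uniform variable $U$ and uses the regions $\{\psi_I>U\}$.

For $t=(t_I)\ge0$, let
$$
L_t(\psi)=B(\psi)-\sum_It_I\int\psi_I\,d\mu_I,\qquad Q(t)=\alpha\sum_It_I+\max_{\mathcal M_1}L_t .
$$
Problem (2.4) is concave and has finitely many affine constraints, which $\psi=0$ satisfies strictly. Lagrange duality (Luenberger, 1969, §8.6) therefore gives $V=\min_{t\ge0}Q(t)$, with the minimum attained.

Fix a minimizer $t$, and call $I$ *active* if $t_I>0$. Any solution $\psi^*$ of (2.4) satisfies
$$
V\le L_t(\psi^*)+\alpha\sum_I t_I\le Q(t)=V.
$$
Thus $\psi^*$ maximizes $L_t$ over $\mathcal M_1$, and $\int\psi_I^*d\mu_I=\alpha$ for active $I$.

## 3 The case of $K$ hypotheses

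### 3.1 The score procedure

The procedure is built in three steps.

1. Find a minimizer $t$ of the convex function $Q$, and a solution $\psi^*$ of (2.4).
2. Find a maximizer $u\in\mathcal M_2$ of the concave functional
$$
B(u)-\tfrac12\sum_It_I\int u_I^2\,d\mu_I, \tag{3.1}
$$
taking $u_I\equiv2$ for inactive $I$. It exists by Helly's theorem, and its active members are a.e. unique by strict concavity. The *score* of an active $I$ is $s_I=t_Iu_I$.
3. Use the closed test
$$
D_i^*(p)=\mathbb I(p_i\le\alpha)\prod_{I\ni i,\ t_I>0}\mathbb I\big(s_I(p_I)>t_I\big)\prod_{I\ni i,\ t_I=0}\mathbb I\big(\psi_I^*(p_I)=1\big). \tag{3.2}
$$

We say that there are *no ties* if $\mu_I\{s_I=t_I\}=0$ for every active $I$.

**Theorem 3.1.** *Under (M1) and (M2), $D^*$ is feasible, and every feasible $D$ satisfies*
$$
\Pi(D)\le V\le\Pi(D^*)+\sum_{I\text{ active}}t_I\,\mu_I\{s_I=t_I\}.
$$
*If there are no ties, then $D^*$ is optimal and each active local test has level exactly $\alpha$. In that case every optimal $D$ satisfies $D_i=D_i^*$ a.e. on $\{a_i>0\}$.*

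*Proof.* Let $R_I^-=\{u_I>1\}$ and $R_I^+=\{u_I\ge1\}$. Appendix B proves the following.

**Lemma 3.1.** *Both $R^-$ and $R^+$ maximize $L_t$ over $\mathcal M_1$. Every maximizer $\psi$ satisfies $\mathbb I_{R_I^-}\le\psi_I\le\mathbb I_{R_I^+}$ a.e. for active $I$.*

Applied to $\psi^*$, the lemma gives
$$
\mu_I(R_I^-)\le\alpha\le\mu_I(R_I^+)\qquad\text{for active }I. \tag{3.3}
$$
For inactive $I$ we have $\mu_I\{\psi_I^*=1\}\le\alpha$. Hence $D^*$ is feasible.

Raising the inactive $\psi_I^*$ to $1$ cannot increase $B$, because $\psi^*$ maximizes $L_t$. At almost every point with $b_iD_i^{R^-}>0$, the active $\psi_I^*$ with $I\ni i$ equal $1$, so the inactive ones with $I\ni i$ equal $1$ too. Thus $D_i^*=D_i^{R^-}$ a.e. on $\{a_i>0\}$, and
$$
V=\alpha\sum_It_I+L_t(R^-)=\Pi(D^*)+\sum_It_I\big(\alpha-\mu_I(R_I^-)\big).
$$
Together with (3.3), this proves everything except uniqueness.

Suppose there are no ties, and let $R$ be any family of lower sets maximizing $L_t$. Its active members agree a.e. with those of $R^-$. Hence $D^R\le D^{R^-}$ a.e. and $B(R)=B(R^-)$, so
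$$
D_i^R=D_i^*\quad\text{a.e. on }\{a_i>0\}. \tag{3.4}
$$
If $D$ is optimal, then $R(D)$ solves (2.4), so (3.4) applies to it. Finally, $D\le D^{R(D)}$ and these two procedures have the same power. ∎

**Remark 3.1.** Take $K=2$ in the independent case, with $s=b_1+b_2$ non-increasing and $t>0$. Then (3.1) is maximized pointwise by $u=\min(s/t,2)$. So (3.2) becomes $\mathbb I(p_i\le\alpha)\mathbb I(s>t)$, the procedure of Heller et al. (2023).

### 3.2 The OMT procedure for the expected number of true discoveries

We now show that ties do not occur in the independent case when the signals are strong enough. Define
$$
\sigma_I(p_I)=\sum_{i\in I}\int b_i(p)\,dp_{I^c},\qquad \tau_I=\sup\{\tau\ge0:\ |\{\sigma_I\ge\tau\}|\ge\alpha\}.
$$
These quantities are computed directly from the objective.

**Condition A.** The $a_i$ are positive. There are continuous, positive, non-increasing densities $m_j$ on $(0,1)$ with distribution functions $M_j$, and numbers $w_{ij}\in(0,1]$ with $w_{ii}\le\alpha$, such that for every $i$:

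- **(A1)** The function $a_i(p)/\prod_{j\ne i}m_j(p_j)$ is non-increasing.
- **(A2)** For every $j$, the function $a_i(p)M_j(p_j)^{K-2}$ is strictly decreasing in $p_j$ on $\{p:p_i\le\alpha,\ p_j>w_{ij}\}$.
- **(A3)** With $C_J^i=\{p_J\in\Omega_J:p_j\le w_{ij}\text{ for all }j\in J\}$, the numbers
$$
\beta_{iI}=\inf_{p_I\in C_I^i}\int_{C_{I^c}^i}a_i(p)\,dp_{I^c}
$$
are positive, and $\sum_{I\ni i}\tau_I/\beta_{iI}<1$.

Part (A3) will force $H_i$ to be rejected throughout the box $C^i_{[K]}$. Part (A2) says that outside this box the value of a rejection falls quickly. The condition is verified for normal means in §4.1.

**Theorem 3.2.** *In the independent case, for any $K\ge2$, Condition A implies that there are no ties. Hence (3.2) is the a.e. unique weakly monotone OMT procedure, and its power is $V$. It is also at least as powerful as every closed test $D^R$ with $|R_I|\le\alpha$, whether or not the $R_I$ are lower sets.*

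*Proof.* Call $R$ an *unrestricted maximizer* if it maximizes $L_t$ among all families of Borel sets. We always take its inactive members to be $\Omega_I$, which cannot lower $L_t$. The key tool is the following comparison lemma, proved in Appendix C.

**Lemma 3.2.** *In the independent case, consider any objective (2.1) and any $t\ge0$. Let $R$ and $S$ be unrestricted maximizers. Let $T$ act coordinatewise through $C^1$ maps $T_j:(0,1)\to(0,1)$ with $0<T_j'\le1$ and $T_j(x)\le x$. Suppose that for all $i$ and all $I\ni i$,*
$$
a_i(Tp)\prod_{j\notin I}T_j'(p_j)>a_i(p) \tag{3.5}
$$
*for almost every $p$ with $b_i(p)>0$ and $Tp_I\notin S_I$. Then $TR_I\subseteq S_I$ up to a null set, for every $I$.*

*Step 1: $R^-$ and $R^+$ are unrestricted maximizers.* Take any family $R$ and a coordinate $j$. For each $I\ni j$, replace every section of $R_I$ in direction $j$ by the initial interval of the same length. This preserves $|R_I|$.

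With the other coordinates fixed, the set $\{p_j:p_I\in R_I\text{ for all }I\ni i\}$ becomes an initial interval that is at least as long as before. By (A1), $b_i$ is non-increasing, so $B$ does not decrease.

This compression preserves monotonicity in the other coordinates. Applying it for $j=1,\dots,K$ therefore produces lower sets. This proves the claim, and it shows that $B(R)\le V$ whenever all $|R_I|\le\alpha$.

*Step 2: $t_I\le\tau_I$.* Let $I$ be active and let $E=R_I^+\cap\{\sigma_I<t_I\}$. Removing $E$ from $R_I^+$ increases $L_t$ by at least $\int_E(t_I-\sigma_I)$, so $|E|=0$. By (3.3), $|\{\sigma_I\ge t_I\}|\ge\alpha$.

*Step 3: every unrestricted maximizer $S$ satisfies $C_I^i\subseteq S_I$ a.e. for $I\ni i$.* Fix $i$, and add $E_I=C_I^i\setminus S_I$ to $S_I$ for all $I\ni i$. Then $H_i$ is newly rejected on
$$
N=\{p\in C_{[K]}^i:\ p_I\in E_I\text{ for some }I\ni i\}.
$$
So $B$ increases by at least $\Gamma=\int_Na_i$, and $\Gamma\ge\beta_{iI}|E_I|$ for each $I\ni i$. Maximality of $S$ and Step 2 give
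$$
\Gamma\le\sum_{I\ni i}t_I|E_I|\le\Gamma\sum_{I\ni i}\tau_I/\beta_{iI}.
$$
By (A3), $\Gamma=0$, so every $E_I$ is null.

*Step 4: the unrestricted maximizer is a.e. unique.* Let $R$ and $S$ be two of them. For $0<\rho<1$ put $T_j=M_j^{-1}(\rho M_j)$, so that
$$
T_j'(x)=\rho\,m_j(x)/m_j(T_jx)\in(0,1].
$$
Suppose $i\in I$, $b_i(p)>0$ and $Tp_I\notin S_I$. By Step 3, outside a null set of such $p$, some $k\in I$ has $T_kp_k>w_{ik}$. Move from $p$ to $Tp$ one coordinate at a time.

- By (A1), moving a coordinate $j\notin I$ multiplies $a_i$ by at least $\rho/T_j'(p_j)$.
- By (A2), moving coordinate $k$ multiplies $a_i$ by more than $\rho^{-(K-2)}$.
- The remaining moves do not decrease $a_i$.

At most $K-2$ coordinates lie outside $I$, so (3.5) holds. Lemma 3.2 gives $TR_I\subseteq S_I$ a.e.

In the coordinates $M_j(p_j)$, the map $T$ is dilation by $\rho$, and dilation is continuous in $L^1$. Letting $\rho\uparrow1$ gives $R_I\subseteq S_I$ a.e., and exchanging $R$ and $S$ gives equality.

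In particular $R^-=R^+$ a.e., so there are no ties and Theorem 3.1 applies. ∎

### 3.3 The symmetric OMT procedure for at least one discovery

A procedure is *symmetric* if permuting the $p$-values permutes the decisions in the same way. For $i\in I$, let $O_I^i\subset\Omega_I$ be the open convex set on which $p_i$ is the strictly smallest coordinate. We apply §3.1 to the objective $\Pi$ with
$$
a_i=\ell\cdot\mathbb I_{O_{[K]}^i}. \tag{3.6}
$$
This objective is the probability of rejecting the hypothesis with the smallest $p$-value. When $\ell$ is symmetric, averaging over permutations lets us take $t$, $\psi^*$ and $u$ symmetric. Then $D^*$ is symmetric.

**Theorem 3.3.** *In the independent case, let $\ell$ be a positive symmetric density that is strictly decreasing in each coordinate. For every $K\ge2$, the objective (3.6) has no ties, and $D^*$ maximizes $\Pi_{any}$ among symmetric feasible procedures.*

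*Proof.* Let $D$ be symmetric and feasible, and suppose it makes a rejection at $p\in O_{[K]}^i$. Then $p_i\le\alpha$ by Lemma 2.1.

For $I\ni i$, form $q\le p$ by replacing every coordinate outside $I$ with $p_i$. Some $H_k$ is rejected at $q$. If $k\notin I$, then $q_k=q_i$, and symmetry shows that $H_i$ is rejected as well. In either case $p_I\in R_I(D)$. Hence
$$
\Pi_{any}(D)\le B(R(D))\le V.
$$
Since $\Pi_{any}(D^*)\ge\Pi(D^*)$, it remains to exclude ties.

*An unrestricted maximizer exists.* The measurable $[0,1]$-valued families form a closed, bounded, convex set in $L^2$. On it $L_t$ is concave and continuous, hence weakly upper semicontinuous, so it attains its maximum. By (2.3), almost every level set of a maximizer is again a maximizer.

*It is a.e. unique.* We have $L_t=\sum_iL^i$, where
$$
L^i(R)=\int b_i\prod_{I\ni i}\mathbb I_{R_I}-\sum_{I\ni i}t_I|R_I\cap O_I^i| .
$$
The term $L^i$ depends only on the pieces $R_I\cap O_I^i$, and pieces belonging to different $i$ are disjoint. So the active $i$th pieces of a maximizer form an unrestricted maximizer of the problem in which $a_k=0$ for $k\ne i$ and $t_I=0$ for $I\not\ni i$.

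In that problem let $T_i(x)=\rho x$ with $0<\rho<1$, and let the other $T_j$ be the identity. Then (3.5) holds because $\ell$ is strictly decreasing. For any two unrestricted maximizers $R,S$ of the original problem, Lemma 3.2 gives
$$
T(R_I\cap O_I^i)\subseteq S_I\quad\text{a.e., for }I\ni i. \tag{3.7}
$$
Letting $\rho\uparrow1$ for each $i$ proves uniqueness. Since $t$ is symmetric, the maximizer $R$ is a.e. symmetric.

*Its members are a.e. lower sets.* Taking $S=R$ in (3.7) shows that $\mathbb I_{R_I}$ has a non-positive distributional derivative in $p_i$ on $O_I^i$.

For $j\ne i$, compress the $i$th pieces in direction $j$ as in Step 1 above, but within the interval $(p_i,1)$. This does not lower $L^i$, so by uniqueness it changes them only on null sets. Hence all partial derivatives of $\mathbb I_{R_I}$ are non-positive on $O_I^i$.

Let $A$ be the set of Lebesgue density points of $R_I$ that have distinct coordinates. It is symmetric and equals $R_I$ a.e. Suppose $p\in A$, and let $q\le p$ have distinct coordinates. After both vectors are sorted increasingly, we still have $q\le p$, and the segment joining them lies in one set $O_I^i$. The average of $\mathbb I_{R_I}$ over a small ball is therefore at least as large at $q$ as at $p$, so $q\in A$. Thus the lower set generated by $A$ differs from $A$ only at points with equal coordinates.

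It follows that the maximum of $L_t$ over lower sets equals the unrestricted maximum. So $R^-$ and $R^+$ are unrestricted maximizers, and they coincide a.e. ∎

For two normal means, Theorem 3.3 gives the consonant sum test of Bittman et al. (2009).

### 3.4 Computation by linear programming

Divide $(0,1)$ into $n$ equal intervals. Maximize $B(\psi)$ over $[0,1]$-valued families that are constant on the resulting cells and satisfy $\int\psi_I\le\alpha$. This is a finite linear program, since each minimum in $B$ can be replaced by a variable bounded above by its arguments. No monotonicity constraints are imposed. Let $V_n$ be its value and $\psi^n$ a solution.

**Proposition 3.1.** *Under the assumptions of Theorem 3.2 or Theorem 3.3,*
$$
V_n\le V\le\Big(1+\frac K{\alpha n}\Big)V_n,
$$
*and $\psi_I^n\to\mathbb I(s_I>t_I)$ in $L^1$ for every active $I$.*

*Proof.* In both settings, (2.3) shows that the maximum of $L_t$ over all $[0,1]$-valued families is $V-\alpha\sum t_I$. This gives $V_n\le V$.

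Now replace $\psi_I^*$ on each cell by its supremum there. Outside the cells that touch a face $\{p_j=0\}$, the new function is at most $\psi_I^*(p_I-n^{-1}\mathbf 1)$. Its integral is therefore at most $\alpha+K/n$. Dividing by $1+K/(\alpha n)$ gives the second inequality.

Consequently $L_t(\psi^n)$ tends to the maximum of $L_t$, so every weak $L^2$ limit of a subsequence is a maximizer. By (2.3) and uniqueness, its active members are $\mathbb I(s_I>t_I)$. For $[0,1]$-valued functions, weak convergence to an indicator implies convergence in $L^1$. ∎

## 4 Independent normal means

Let $X_j\sim N(\theta_j,1)$ be independent, with $H_j:\theta_j\le0$ and $p_j=1-\Phi(X_j)$. Write $z(p)=\Phi^{-1}(1-p)$ and $z_\alpha=z(\alpha)$. At a planned effect $\theta_j>0$, the density and distribution function of $p_j$ are
$$
g_j(p)=e^{\theta_jz(p)-\theta_j^2/2},\qquad G_j(p)=\Phi(\theta_j-z(p)).
$$
The normal hazard $h=\Phi'/(1-\Phi)$ is strictly increasing, and $h(x)\le x+1$ for $x\ge0$.

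### 4.1 Effect sizes for which the procedure is optimal

**Proposition 4.1.** *Let all planned effects be at least $\theta>0$. Suppose that for some $x\ge z_\alpha$,*
$$
(K-2)h(x-\theta)\le\theta,\qquad \sum_{k=2}^Kk\binom{K-1}{k-1}\frac{e^{-\theta(kx-\sqrt k\,z_\alpha)}}{\Phi(\theta-x)^{K-k}}<1. \tag{4.1}
$$
*Then $\Pi_{avg}$ satisfies Condition A. For every $K\ge3$, it suffices that all effects are at least $z_\alpha+\frac32\sqrt{2\log K}$.*

*Proof.* Take $m_j=g_j$ and $w_{ij}=1-\Phi(x)$. Then (A1) is immediate. The derivative of $\log(g_jG_j^{K-2})$ with respect to $\zeta=z(p_j)$ is $\theta_j-(K-2)h(\zeta-\theta_j)$. It is positive for $\zeta<x$, which gives (A2).

Let $I$ have $k$ elements and put $r^2=\sum_{j\in I}\theta_j^2$. We have $\sigma_I\le k\prod_{j\in I}g_j$, and under the null the logarithm of this product is $N(-r^2/2,r^2)$. Therefore
$$
\tau_I\le ke^{z_\alpha r-r^2/2},\qquad \beta_{iI}\ge e^{x\sum_{j\in I}\theta_j-r^2/2}\,\Phi(\theta-x)^{K-k}.
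$$
The exponent $z_\alpha r-x\sum_{j\in I}\theta_j$ is non-increasing in each $\theta_j$. So (4.1) implies (A3).

For the last claim put $y=\sqrt{2\log K}$, $x=z_\alpha+y/2$ and $\theta=x+y$. Then $\Phi(y)\ge1-1/(2K)$, so $\Phi(y)^K\ge1/2$. Also $(K-2)h(-y)<0.8<\theta$. Using $k\binom{K-1}{k-1}\le2(K-1)K^{k-2}$, the sum in (4.1) is at most
$$
4(K-1)\sum_{k\ge2}K^{k-2}K^{-3k/2}=\frac{4(K+\sqrt K)}{K^3}<1.\qquad∎
$$

Table 1 evaluates (4.1) at conventional planning values. Each row also covers all smaller $K$ and all larger effects, equal or not.

*Table 1. The two left-hand sides of (4.1) for $\alpha=0.025$, rounded up.*

| $K$ | $\theta$ | Power of a single test | $x$ | First | Second |
|---|---|---|---|---|---|
| 3 | 1.96 | 50% | 1.96 | 0.80 | 0.87 |
| 7 | 2.80 | 80% | 2.20 | 2.30 | 0.65 |
| 13 | 3.24 | 90% | 2.24 | 3.17 | 0.66 |

Priors that allow true nulls are covered too, with a cruder constant.

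**Proposition 4.2.** *In (2.2), let all planned effects equal $\theta$, and let $\pi_{\{i\}}\ge\pi>0$ for every $i$. Put $\zeta=z(\alpha/K)$. Condition A holds if $\theta\ge\max\{K(\zeta+2),\log(K2^K/\pi)\}$.*

*Proof.* Take $m_j\equiv1$, $w_{ii}=1-\Phi(\zeta+1)$, and $w_{ij}=1$ for $j\ne i$. Then (A1) is clear. Part (A2) concerns only $j=i$, and it follows from $\theta>(K-2)h(\zeta+1)$.

Since $\theta\ge2\zeta$, the common density satisfies $g(\alpha/K)\le1$. Hence $\sigma_I\le Kg(\alpha/K)$ unless some $p_j<\alpha/K$ with $j\in I$, an event of measure less than $\alpha$. So $\tau_I\le Kg(\alpha/K)$. Also $\beta_{iI}\ge\pi e^\theta g(\alpha/K)$, and (A3) follows. ∎

Sharper choices reach ordinary effect sizes. For $\Pi_1$ with $K=3$ and $\alpha=0.025$, take $w_{ii}=1-\Phi(2.93)$ and use $\tau_I\le kg(\alpha/k)$ for sets of size $k$. For every $\theta\ge3.24$ we have $h(2.93)<3.22<\theta$. The sum in (A3) is at most $4e^{-0.688\theta}+3e^{-0.536\theta}<0.96$. So Condition A holds.

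### 4.2 Explicit procedures for three hypotheses

Let $K=3$ with a common effect $\theta>0$, and let $\ell=\prod_jg(p_j)$. Write $p_{(1)}\le p_{(2)}\le p_{(3)}$ for the ordered $p$-values. For each objective take a symmetric minimizer of $Q$, with value $t_2$ on pairs and $t_3$ on the triple.

**Proposition 4.3.** *The following descriptions hold almost everywhere.*

*(a) For $\Pi_{any}$, let $y(x)$ be the largest maximizer over $y\in[x,1]$ of*
$$
\int_x^y\!\!\int_x^y\big(\ell(x,v,w)-t_3\big)_+\,dv\,dw-2t_2(y-x).
$$
*The symmetric OMT procedure makes a discovery exactly when $p_{(1)}\le\alpha$, $p_{(3)}<y(p_{(1)})$ and $\ell(p)>t_3$.*

*(b) For $\Pi_{avg}$, assume (4.1) with $x=z_\alpha$, as holds for $\alpha=0.025$ and $\theta\ge1.96$. Put $c(v)=\alpha$ for $v\le\alpha$. For $v>\alpha$, let $c(v)$ be the largest maximizer over $c\in[0,\alpha]$ of*
$$
F_v(c)=\int_0^v\!\!\int_0^v\Big(\ell(x,y,v)\big[\mathbb I(x\le c)+\mathbb I(y\le c)\big]-t_3\Big)_+dx\,dy-2t_2c .
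$$
*With $n(p)=\#\{j:p_j\le c(p_{(3)})\}$, the OMT procedure is*
$$
D_i^*(p)=\mathbb I\big(p_i\le c(p_{(3)})\big)\,\mathbb I\big(n(p)\ell(p)>t_3\big).
$$

*(c) In the setting of (b), consider any closed test $D^R$ with $|R_{\{1,2,3\}}|\le\alpha$ whose pairwise regions are the two-hypothesis OMT regions for $\Pi_{avg}$. It has strictly smaller power than $D^*$.*

The proof is in Appendix D. Part (c) applies in particular to the bottom-up procedure for average power.

### 4.3 Weak signals

Theorem 3.2 fails if Condition A is simply removed.

**Proposition 4.4.** *For each sufficiently large $K$ and all sufficiently small common effects $\theta>0$, every feasible procedure has $\Pi_{avg}<V$.*

*Proof.* First let $a_i\equiv1$. The family $\psi_I\equiv\alpha$ gives $V\ge K\alpha^2$.

Choose $0<\beta<\alpha<\eta<1$ with $2\beta\eta-\beta^2>\alpha$, and let $D$ be feasible. No pairwise region $R_{\{i,j\}}(D)$ contains both $(\beta,\eta)$ and $(\eta,\beta)$. Draw an arrow $i\to j$ if the point with $p_i=\beta$ and $p_j=\eta$ is missing, and let $d_i$ be the out-degree of $i$. Every pair carries an arrow, so at most $2d+1$ indices have $d_i\le d$.

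Rejecting $H_i$ with $p_i>\beta$ requires $p_j<\eta$ whenever $i\to j$. Under uniform $p$-values, the expected number of such rejections is therefore at most $C=\sum_{d\ge0}(2d+1)\eta^d<\infty$.

The remaining rejections number at most $N\max_iD_i$, where $N=\#\{i:p_i\le\beta\}$. Since $\mathbb E\max_iD_i\le\alpha$ and $\mathbb E|N-K\beta|\le\sqrt K$,
$$
\Pi(D)\le\alpha\beta K+\sqrt K+C .
$$
This is below $K\alpha^2$ for large $K$. The gap persists for small $\theta$, because $\prod_jg(p_j)\to1$ in $L^1$ as $\theta\downarrow0$. ∎

## 5 Discussion

The two-hypothesis solution extends to any $K$ once the single score is replaced by jointly determined scores for the intersections. Under the conditions of Theorems 3.2 and 3.3, the optimal power equals $V$. It can be approximated, with a known error bound, by a linear program. This gives a sharp benchmark for simpler procedures and for sample size calculations.

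Several cases remain open. Under dependence, or when Condition A fails, Theorem 3.1 gives a valid procedure and a bound on its loss, but not exact optimality. Proposition 4.4 shows that many weak signals need a different method. For $\Pi_{any}$ we have not excluded a gain from asymmetric procedures. For $K\ge3$ we have also not solved the problem in which monotonicity is replaced only by the requirement that rejected $p$-values be at most $\alpha$.

Finally, the linear program has size polynomial in $n$ but exponential in $K$. We have not measured the numerical gain over the much cheaper bottom-up procedure, and it may be small.

## Appendix A. Proof of Lemma 2.1

Let $I$ be the set of true nulls. A false rejection by $D^R$ implies $p_I\in R_I$ if $I$ has at least two elements, and $p_i\le\alpha$ if $I=\{i\}$. So (M1) gives FWER control. Monotonicity is clear.

Now let $D$ be feasible and let $I$ be non-empty. The lower sets
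$$
R_I^\epsilon=\{p_I:\max_{i\in I}D_i(p_I,\epsilon,\dots,\epsilon)=1\}
$$
increase to $R_I(D)$ as $\epsilon\downarrow0$. By (M2) and monotonicity, $\alpha\ge\mu_I(R_I^\epsilon)-\epsilon$. Hence $\mu_I(R_I(D))\le\alpha$. For $I=\{i\}$ this forces $D_i=0$ when $p_i>\alpha$. The inequality $D\le D^{R(D)}$ then follows from the definitions. ∎

## Appendix B. Proof of Lemma 3.1

Maximizing $L_t$ over sets is a continuous form of the maximal closure problem (Picard, 1976). Recovering solutions as level sets of a quadratic problem is a known device in submodular optimization (Fujishige, 1980; Bach, 2013). We give a direct proof for our setting.

Define
$$
\Lambda(v)=B(v)-\sum_It_I\int u_Iv_I\,d\mu_I.
$$
For $v\in\mathcal M_2$, replacing $u$ by $u+\epsilon(v-u)$ changes (3.1) by at least $\epsilon(\Lambda(v)-\Lambda(u))-O(\epsilon^2)$, by concavity of $B$. Hence $u$ maximizes $\Lambda$ over $\mathcal M_2$.

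Let $\lambda=\max_{\mathcal M_1}\Lambda$. Homogeneity and (2.3) give
$$
2\lambda=\Lambda(u)=\int_0^2\Lambda(\{u>r\})\,dr .
$$
The integrand is at most $\lambda$, so it equals $\lambda$ for almost every $r$. Letting $r\downarrow1$ and $r\uparrow1$ through such values gives $\Lambda(R^-)=\Lambda(R^+)=\lambda$.

Finally,
$$
L_t(\psi)=\Lambda(\psi)+\sum_It_I\int(u_I-1)\psi_I\,d\mu_I .
$$
The second term is maximal exactly when $\mathbb I_{R_I^-}\le\psi_I\le\mathbb I_{R_I^+}$ a.e. for all active $I$. Both $R^-$ and $R^+$ maximize the two terms simultaneously, and the lemma follows. ∎

## Appendix C. Proof of Lemma 3.2

We compare one maximizer with a displaced copy of the other, in the spirit of the sliding method of Berestycki and Nirenberg (1991). Put
$$
N_I=\{p_I\in R_I:Tp_I\notin S_I\},\qquad f_I=\mathbb I_{N_I}\prod_{j\in I}T_j',
$$
$$
W_i=\{p:\ b_i(p)D_i^R(p)>0,\ p_I\in N_I\text{ for some }I\ni i\}.
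$$
By a change of variables,
$$
\Delta:=\sum_It_I|TN_I|=\sum_It_I\int f_I.
$$

For $r>0$, remove $\{f_I>r\}$ from $R_I$ for all $I$. This cannot increase $L_t$, so
$$
\sum_It_I|\{f_I>r\}|\le\sum_i\int_{W_i}a_i\,\mathbb I\big(\max_{I\ni i}f_I>r\big).
$$
Integrating over $r$ gives
$$
\Delta\le\sum_i\int_{W_i}a_i(p)\max_{I\ni i}f_I(p_I)\,dp<\infty. \tag{C.1}
$$

Next add $TN_I$ to $S_I$ for all $I$. The enlarged sets contain $TR_I$. For $p\in W_i$ we have $T_ip_i\le\alpha$, so the enlarged family rejects $H_i$ at $Tp$, whereas $S$ does not. Maximality of $S$ gives
$$
\Delta\ge\sum_i\int_{TW_i}a_i=\sum_i\int_{W_i}a_i(Tp)\prod_{j=1}^KT_j'(p_j)\,dp. \tag{C.2}
$$

By (3.5), the last integrand in (C.2) strictly exceeds the integrand in (C.1) a.e. on $W_i$. So every $W_i$ is null, and (C.1) gives $\Delta=0$. Thus $TN_I$ is null for active $I$. For inactive $I$ it is empty. ∎

## Appendix D. Proof of Proposition 4.3

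**(a)** The maximizer $R^-$ is symmetric and consists of lower sets. At $p_1=x$, the sections of its two pairwise pieces for $i=1$ are therefore the same interval $(x,y)$, up to endpoints.

For $x\le\alpha$, the best section of the piece for the triple is $(x,y)^2\cap\{\ell>t_3\}$. The resulting contribution to $L^1$ is the expression in the statement. For $x>\alpha$, empty sections are best. Choosing $y=y(x)$ thus gives a maximizer.

By the uniqueness proved in Theorem 3.3, this maximizer rejects the smallest $p$-value at almost the same points as $D^*$. Since $\Pi_{any}(D^*)=\Pi(D^*)=V$, these are a.e. the points where $D^*$ makes any discovery.

**(b)** Let $\gamma:(0,1)\to[0,\alpha]$ be non-increasing and equal to $\alpha$ on $(0,\alpha]$. Consider the pairwise regions
$$
\{\min(p_i,p_j)\le\gamma(\max(p_i,p_j))\}.
$$
Hypothesis $H_i$ passes its marginal and pairwise tests exactly when $p_i\le\gamma(p_{(3)})$. Optimizing the region for the triple pointwise gives
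$$
L_t=\text{constant}+3\int_\alpha^1F_v(\gamma(v))\,dv .
$$
By Step 3 of Theorem 3.2, the pairwise regions of $R^-$ contain $(0,\alpha]^2$ a.e. They have the above form a.e. once the part with $\min(p_i,p_j)>\alpha$, which yields no rejection, is deleted. By (3.4), it therefore suffices to prove that $c$ is non-increasing.

Differentiation gives
$$
F_v'(c)=2g(c)g(v)\int_0^v\kappa\,g(y)\,dy-2t_2, \tag{D.1}
$$
where, with $\ell=\ell(c,y,v)$,
$$
\kappa=\min\{1,(2-t_3/\ell)_+\}\ \text{ for }y\le c,\qquad \kappa=(1-t_3/\ell)_+\ \text{ for }y>c .
$$
The function $\kappa$ is non-increasing in both $y$ and $v$. Hence the average $G(v)^{-1}\int_0^v\kappa g$ is non-increasing in $v$. By (A2), $g(v)G(v)$ decreases on $(\alpha,1)$. So $F_v'(c)$ is non-increasing in $v$.

If $v<v'$ and $c(v')>c(v)$, it would follow that
$$
F_v(c(v'))-F_v(c(v))\ge F_{v'}(c(v'))-F_{v'}(c(v))\ge0.
$$
This contradicts the choice of $c(v)$ as the largest maximizer.

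**(c)** First, $t_2>0$. Otherwise $c\equiv\alpha$, and since $g$ is unbounded near $0$, the projection $R_{\{1,2\}}(D^*)$ would have measure $2\alpha-\alpha^2>\alpha$.

The two-hypothesis OMT region is
$$
\{[\mathbb I(p_i\le\alpha)+\mathbb I(p_j\le\alpha)]\,g(p_i)g(p_j)>\lambda\}
$$
for some $\lambda>0$. Suppose a closed test with these pairwise regions had power $V$. Its family would maximize $L_t$, so uniqueness would give $g(c(v))g(v)=\lambda$ for almost all $v$ near $1$. Along these $v$, the value $c(v)$ lies in $(0,\alpha)$ and decreases strictly to $0$. Also $F_v'(c(v))=0$.

If $t_3=0$, then (D.1) gives $t_2=\lambda G(v)$. If $t_3>0$, then for $v$ close enough to $1$ it gives
$$
t_2=\int_0^1(\lambda g(y)-t_3)_+\,dy+t_3\,c(v).
$$
In both cases the right side is strictly monotone in $v$, a contradiction. ∎
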